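# Convergence Limits of Two-layer ReLU Networks on Nearly Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan proved that stochastic gradient descent (SGD) recovers a two-layer ReLU network with an identity mapping from Gaussian inputs, provided the teacher and the initialization have small spectral norm. The admissible norm does not depend on the dimension $d$. They suggested that the analysis may extend to more general input distributions.

In this paper, we show that changing an $O(1/d)$ fraction of the input distribution can destroy this guarantee. We replace an $\varepsilon$ fraction of the inputs by samples from three centered Gaussians whose covariances are within $\delta$ of the identity. The inputs remain isotropic, the labels remain exact, and the teacher is orthogonal and within $\gamma$ of the identity. Once $\varepsilon\delta^4\gamma^2d$ exceeds a constant, a spurious local minimum of loss $\Omega(\gamma^2d)$ appears next to the origin. SGD with zero or small random initialization stays near the origin forever.

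The threshold is optimal in all four parameters, up to a constant factor. Below it, the teacher is the only critical point in the ball of radius $\gamma$, for mixtures with any number of components. For fixed $\delta$, we also prove a matching convergence theorem for SGD.

## 1 Introduction

Most recovery guarantees for neural networks assume Gaussian inputs, because the expected gradient then has a closed form. One hopes that nearby distributions behave in the same way. We test this hope on the network of Li and Yuan [1]:

$$f(x,W)=\|\mathrm{ReLU}((I+W)^\top x)\|_1,\qquad \mathsf L(W)=\mathbb E_x\big[(f(x,W)-f(x,W^*))^2\big].$$

Here $W,W^*\in\mathbb R^{d\times d}$ are the student and teacher weights. For $x\sim\mathcal N(0,I)$, they show that SGD finds $W^*$ if the spectral norms of $W^*$ and the initial point are below an absolute constant. A dimension-free radius matters because it admits random initialization with entries of order $1/\sqrt d$.

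Their proof has two phases. A potential function $g$ first becomes small, and the loss is then one point convex. In their Section 6, they remark that the result extends to $\mathcal N(0,\Sigma)$ with $\Sigma$ close to $I$. They also suggest that the framework may apply whenever the expected gradient is an explicit term of order $W^*-W$ plus a potential term.

Mixtures of such Gaussians are a natural test. The gradient is explicit, with one potential per component. Each component has a benign loss, and all these losses have the same minimizer.

Nevertheless, the average of four such losses can trap SGD where it starts. If an $\varepsilon$ fraction of the inputs has its covariance perturbed by at most $\delta$, we show that the largest radius guaranteed to be free of spurious local minima is

$$\Theta\Big(\min\Big\{1,\ \frac1{\delta^2\sqrt{\varepsilon d}}\Big\}\Big).$$

Thus every fixed radius fails at total variation distance $O(1/d)$ from the standard Gaussian. Every fixed radius also fails for a mixture whose covariances are all within $O(d^{-1/4})$ of $I$. For constant $\varepsilon$ and $\delta$, the radius is $\Theta(d^{-1/2})$.

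The failure is caused by the potentials. SGD keeps all of them small, which confines it near a surface. With one Gaussian, this surface is almost flat. With four, it can curve enough to carry a second local minimum.

### Related Work

**Recovery.** Zhong et al. [2] prove local recovery for Gaussian inputs, in a neighborhood that shrinks with the width. Li, Zhang and Wang [3] prove convergence from a tensor initialization for sigmoid networks on Gaussian mixtures. Neither result decides whether the dimension-free radius of [1] survives mixing.

**Spurious minima.** For standard Gaussian inputs, spurious minima were certified by Safran and Shamir [4] and studied further in [5, 6]. Zimmermann et al. [7] construct minima that persist under over-parameterization, and remove them with a linear skip connection. All these minima lie outside the regime of [1]. To our knowledge, ours are the first inside that regime for nearly Gaussian inputs. Every student neuron is close to its own teacher neuron, and the loss still grows linearly with $d$.

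**Input distributions.** Gradient methods can fail for a single neuron if the distribution is unrestricted [8]. Gaussian universality is known for certain scaling limits of SGD [9], and is known to have limits for linear models on mixtures [10]. In our example, the entire input distribution converges to the Gaussian in total variation.

**Techniques.** The potential $g$, the first order approximation of the gradient, and the role of the all one vector come from [1]. We prove the relative error version of that approximation that we need. Our construction uses the classical fact that a quadratic on a sphere can have a non-global local minimum [11]. Our stability argument follows the idea of composite Lyapunov functions for systems with fast and slow variables [12].

## 2 Preliminaries

Denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ the spectral norm, and by $\|\cdot\|_F$ the Frobenius norm. Let $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, so that $|\langle X,Y\rangle|\le d\|X\|\|Y\|$. A bar normalizes a vector, or each column of a matrix. The all one vector is $u$. We write $\mathrm{Diag}(X)$ for the diagonal part of a matrix and $\mathrm{Diag}(y)$ for the diagonal matrix of a vector.

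The letters $c,C$ denote positive absolute constants, which may change between occurrences. In a matrix identity, $O(s)$ is a matrix of spectral norm at most $Cs$.

**Definition 2.1.** *A mixture draws a covariance $\Sigma$ from a finitely supported distribution and then draws $x\sim\mathcal N(0,\Sigma)$. It belongs to $\mathcal D(\varepsilon,\delta)$ if $\Pr[\Sigma\ne I]\le\varepsilon$ and always $\|\Sigma-I\|\le\delta$. Let $\kappa_p=\mathbb E\|\Sigma-I\|^p$, so that $\kappa_p\le\varepsilon\delta^p$ on this class.*

We have $\mathsf L=\mathbb E\,\mathsf L_\Sigma$, where $\mathsf L_\Sigma$ is the loss under $\mathcal N(0,\Sigma)$. Write $A=I+W$, $B=I+W^*$ and $H=A-B$, with columns $a_j,b_j,h_j$.

**Definition 2.2.** *Let $\Phi_\Sigma(A)=\sum_j(a_j^\top\Sigma a_j)^{1/2}$. The potential of a component and its gradient are*

$$g_\Sigma=\Phi_\Sigma(A)-\Phi_\Sigma(B),\qquad N_\Sigma(A)=\Sigma A\,\mathrm{Diag}(A^\top\Sigma A)^{-1/2}.$$

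Up to sign, $g_I$ is the potential of [1]. The following formula gives the gradient of the loss. In particular, the loss is $C^1$ wherever all $a_j\neq0$.

**Lemma 2.3** ([13, 14]). *Let $x\sim\mathcal N(0,I)$, $a,v\neq0$ and $\alpha=\langle\bar a,\bar v\rangle$. Then*

$$2\pi\,\mathbb E\big[\mathrm{ReLU}(\langle v,x\rangle)\,\mathbb 1_{\langle a,x\rangle>0}\,x\big]=\Big(\frac\pi2+\arcsin\alpha\Big)v+|v|\sqrt{1-\alpha^2}\,\bar a.$$

As in [1], SGD is the iteration $W_{t+1}=W_t-\eta_t(\nabla\mathsf L(W_t)+E_t)$, where the noise $E_t$ is bounded.

## 3 Main Theorem

Call a radius $\gamma\in(0,1]$ *benign* if, for every mixture in $\mathcal D(\varepsilon,\delta)$ and every $\|W^*\|\le\gamma$, each local minimum of $\mathsf L$ with $\|W\|\le\gamma$ is global.

**Theorem 3.1** (Main Theorem). *Let $0<\varepsilon\le1/2$, $0<\delta\le c$, and let $d$ be a multiple of $4$. The supremum of the benign radii is*

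$$\Theta\Big(\min\Big\{1,\ \frac1{\delta^2\sqrt{\varepsilon d}}\Big\}\Big),$$

*with absolute implied constants.*

We split the theorem into the following two results, proved in Appendices D and E.

**Theorem 3.2** (The trap). *There are constants $c,C>0$ with the following property. Let $d$ be a multiple of $4$, $0<\varepsilon\le1/2$, $0<\delta,\gamma\le c$ and $\varepsilon\delta^4\gamma^2d\ge C$. There is a four-component mixture in $\mathcal D(\varepsilon,\delta)$ with $\mathbb E[xx^\top]=I$, and a teacher with $\|W^*\|\le\gamma$ and $I+W^*$ orthogonal, such that:*

1. *If $\|W_0\|\le c\gamma$, $\eta_t\le c/d$ and $\|E_t\|\le c\gamma$ for all $t$, then $\|W_t\|\le\gamma/100$ for all $t$.*
2. *$\mathsf L$ has a local minimum with $\|W\|\le\gamma/100$.*
3. *Every $W$ with $\|W\|\le\gamma/100$ satisfies $\|W-W^*\|_F\ge0.97\|W^*\|_F$. Its loss is at least $\gamma^2d/100$, both under the mixture and under $\mathcal N(0,I)$.*

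**Theorem 3.3** (No other critical points). *There is $c>0$ such that, if always $\|\Sigma-I\|\le c$, $\|W^*\|\le\gamma\le c$ and $\kappa_4\gamma^2d\le c$, then $W^*$ is the only critical point with $\|W\|\le\gamma$. The condition on $\kappa_4$ is unnecessary for mixtures with at most two components.*

*Proof for Theorem 3.1.* The lower bound follows from Theorem 3.3 and $\kappa_4\le\varepsilon\delta^4$. For the upper bound, put $\gamma_1=(C/(\varepsilon\delta^4d))^{1/2}$. If $\gamma_1\le c$, Theorem 3.2 shows that no radius $\gamma\ge\gamma_1$ is benign. Otherwise the bound $1$ suffices. □

The first part of Theorem 3.2 also has a converse.

**Theorem 3.4** (Convergence). *There are $c,C>0$ with the following property. Suppose $d\ge C$, always $\|\Sigma-I\|\le c$, $\|W_0\|,\|W^*\|\le\gamma\le c$, and $\kappa_2\gamma^2d\le c$. Suppose the noise has conditional mean zero and $\|E_t\|_F\le\sigma\le c$. For a fixed step size $\eta\le c/d$,*

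$$\mathbb E\|W_t-W^*\|_F^2\le2e^{-\eta t/13}\|W_0-W^*\|_F^2+C\eta\sigma^2.$$

**Remarks.** For fixed $\delta$, Theorems 3.2 and 3.4 show that the worst-case convergence radius of SGD is $\Theta(\min\{1,(\varepsilon d)^{-1/2}\})$.

Theorem 3.2 covers zero initialization. With probability $1-e^{-\Omega(d)}$, it also covers independent $\mathcal N(0,s^2/d)$ entries for $s\le c\gamma/3$. Its noise need not be random or centered.

Each of the four component losses has $W^*$ as its only critical point in the ball, by the last sentence of Theorem 3.3. The spurious minimum is created by averaging them.

## 4 Overview of the Proofs

**General Picture.** Near the identity, for isotropic inputs,

$$\pi\mathsf L\approx\frac12\mathbb E g_\Sigma^2+\frac\pi4|Hu|^2+\frac12\langle H,\mathcal HH\rangle,\qquad \mathcal HX=\frac\pi2X+X^\top-2\,\mathrm{Diag}(X).$$

The last term is $O(\gamma^2d)$. The other two can be $d$ times larger, so they act as constraints.

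We choose four covariances whose gradients $N_\Sigma(I)$ are linearly dependent. One combination of the potentials then has no linear part. It approximately fixes the value of a quadratic form $\langle A-I,\mathcal Q(A-I)\rangle$. Violating this constraint costs about $\varepsilon(\delta^2\gamma^2d)^2$, which exceeds $\gamma^2d$ exactly in the regime of Theorem 3.2.

If the teacher is near $I+\theta J$, the opposite point $I-\theta J$ satisfies the quadratic constraint too. We make this point stable, and then rotate the inputs so that it becomes the initial point.

**Technical difficulty: making a minimum.** The opposite point is stable only if $J$ is separated from the other directions by a sufficient spectral gap. The form $\mathcal Q$ treats columns separately, so the gap must come from the transpose term in $\mathcal H$. We obtain it by building an antisymmetric $J$ from a Hadamard matrix. Stability then reduces to positivity of one $2\times2$ matrix.

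**Technical difficulty: the spectral norm.** Our expansions hold in a spectral norm ball, and positivity of the Hessian does not by itself keep SGD in that ball. We construct a Lyapunov function comparable to the spectral norm. It controls the two phases together, and we use it for both trapping and convergence.

**Below the threshold.** To first order in $\Sigma-I$, all the potentials are linear functions of a single matrix. We correct the direction $W-W^*$ to account for the curvature of that matrix. The remaining error has order $\|\Sigma-I\|^2$, which gives the matching power of $\delta$.

## 5 Discussions

Any extension of the dimension-free theorem of [1] must exclude some isotropic, subgaussian distributions within $O(1/d)$ of the Gaussian in total variation. An explicit gradient formula with potential terms is not enough.

Three questions remain. First, two components never create a spurious critical point in our regime, four can create a local minimum, and we do not settle three. Second, the landscape threshold is sharp in every parameter, but our bounds on the SGD radius differ by a factor of up to $1/\delta$. Third, we use the bounded noise model of [1], and do not estimate the escape time under the unbounded noise of small minibatches.

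## A Flowchart of the Proofs

Appendices B and C state the tools. Appendix D uses them to prove Theorem 3.2, and Appendix E proves Theorems 3.3 and 3.4. The lemmas are proved afterwards, in Appendices F, G and H. The only result taken from the neural network literature is Lemma 2.3.

## B Approximating the Gradient

The operator $\mathcal H$ of Section 4 is self-adjoint. It has eigenvalue $\pi/2-1$ on diagonal and on antisymmetric matrices, and eigenvalue $\pi/2+1$ on symmetric matrices with zero diagonal.

**Lemma B.1.** *If $\|A-I\|,\|B-I\|,\|\Sigma-I\|\le\rho\le c$, then*

$$\pi\nabla\mathsf L_\Sigma=g_\Sigma N_\Sigma(A)+\frac\pi2\Sigma Huu^\top+\mathcal HH+\Delta_\Sigma,\tag{1}$$

*where $\|\Delta_\Sigma\|\le C\rho\|H\|$ and $\|\Delta_\Sigma\|_F\le C\rho\|H\|_F$. Moreover,*

$$\langle\mathcal HH+\Delta_\Sigma,H\rangle\ge\tfrac12\|H\|_F^2,\qquad \mathsf L_\Sigma\ge\tfrac1{13}\|H\|_F^2.\tag{2}$$

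**Lemma B.2.** *The map $(A,\Sigma)\mapsto N_\Sigma(A)$ is holomorphic, with $\|N_\Sigma(A)\|\le C$, for complex $A$ and complex symmetric $\Sigma$ within $1/10$ of $I$. For real $A,B$ in this range, the remainder*

$$R_\Sigma=\langle N_\Sigma(A),H\rangle-g_\Sigma$$

*is holomorphic in $\Sigma$ on the same domain, with $|R_\Sigma|\le C\|H\|_F^2$.*

By Cauchy's estimates on complex lines, the Taylor expansions of these functions near $I$ have dimension-free error bounds.

## C A Stability Lemma

Consider the following data, with $k\le4$ and $a,r>0$.

* **(S1)** Matrices $F_1,\dots,F_k$ are mutually orthogonal, with $\|F_i\|_F^2=d$ and $\|F_i\|\le2$.
* **(S2)** A self-adjoint operator $\mathcal A$ on matrices satisfies $\|\mathcal AY\|\le30\|Y\|$ and has each $F_i$ as an eigenvector. On their orthogonal complement it has at most six distinct eigenvalues, all at least $1/5$.
* **(S3)** A $C^1$ map $\zeta$ from the ball $\{\|Y\|\le r\}$ to $\mathbb R^k$ satisfies $\|d\,\nabla\zeta_i(Y)-F_i\|\le a$.
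* **(S4)** Symmetric matrices $P\in\mathbb R^{k\times k}$ and $K\in\mathbb R^{d\times d}$ satisfy $P\succeq I/a$ and $I\preceq K\preceq2I$.

Put $\zeta_0=|\zeta(0)|$ and

$$\mathcal G(Y)=\mathcal AY+\sum_i(P\zeta(Y))_i\,d\,\nabla\zeta_i(Y)+KYuu^\top.$$

**Lemma C.1.** *There is an absolute constant $a\in(0,1)$ such that, if (S1)–(S4) hold and $d\ge1/a$, there is a continuous function $V\ge0$ on the ball with*

$$\|Y\|\le C(V(Y)+\zeta_0),\qquad V(Y)\le C(\|Y\|+\zeta_0),\tag{3}$$

*and with the following property. Let $Y$ be in the ball, let $\Xi$ be any matrix, and let $0\le\eta\le1/(2d+\|P\|)$. Then $Y^+=Y-\eta(\mathcal G(Y)+\Xi)$ satisfies*

$$\|Y^+\|\le C(\|Y\|+\zeta_0)+\eta\|\Xi\|.\tag{4}$$

*If $Y^+$ is in the ball, then*

$$V(Y^+)\le V(Y)-c\eta\big(V(Y)+|P\zeta(Y)|\big)+C\eta(\|\Xi\|+\zeta_0).\tag{5}$$

## D The Trap

### D.1 Construction

Set $\tau=\delta/6$, $\theta=\gamma/4$ and $n=d/2$. Take an $(n/2)\times(n/2)$ submatrix $U_0$ of a Sylvester Hadamard matrix whose order lies in $[n/2,n)$. Then $\|U_0\|\le\sqrt n$. Define

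$$U=\frac1{\sqrt n}U_0\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad S=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\quad Z=\begin{pmatrix}I_n&0\\0&-I_n\end{pmatrix},\quad J=SZ.$$

The matrix $U$ has entries $\pm n^{-1/2}$, zero row and column sums, and norm at most $2$. Hence the columns $s_j$ of $S$ are unit vectors, $J^\top=-J$, and $Ju=0$. The matrices

$$(F_1,F_2,F_3,F_4)=(I,Z,S,-J)$$

satisfy (S1).

Let $T_m$ be block diagonal with blocks $I_n$ and $t_mI_n$. Define $\Sigma_m=T_m(I+r_mS)T_m$ and its weight $p_m$ by the following table.

| $m$ | $t_m$ | $r_m$ | $p_m$ |
|---|---|---|---|
| 0 | $1$ | $0$ | $1-\varepsilon$ |
| 1 | $1+2\tau$ | $0$ | $\varepsilon(2-\tau)/(6+3\tau)$ |
| 2 | $1-\tau$ | $2\tau$ | $(\varepsilon-p_1)/2$ |
| 3 | $1-\tau$ | $-2\tau$ | $(\varepsilon-p_1)/2$ |

For small $\tau$, we have $p_m\ge\varepsilon/4$ and $\|\Sigma_m-I\|\le6\tau=\delta$. Also $\sum p_mt_m^2=1$ and $\sum p_mr_mt_m=0$, so $\sum p_m\Sigma_m=I$.

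The input distribution and the teacher are

$$x\sim\sum_{m=0}^3p_m\,\mathcal N\big(0,e^{\theta J}\Sigma_me^{-\theta J}\big),\qquad W^*=e^{2\theta J}-I.$$

Since $J$ is antisymmetric, this mixture is isotropic and belongs to $\mathcal D(\varepsilon,\delta)$. For the same reason, $I+W^*$ is orthogonal and $\|W^*\|\le2\theta\|J\|\le\gamma$.

Rotate the inputs by $e^{-\theta J}$. This preserves the matrix norms and the form of SGD. In this section and in Appendix H, the covariances are therefore $\Sigma_m$, and the full weight matrices are

$$A=e^{-\theta J}+Y,\qquad B=e^{\theta J},\qquad\text{where }Y=e^{-\theta J}W.$$

### D.2 The four constraints

Write $g_m=g_{\Sigma_m}$, and change the basis of the potentials:

$$q_1=\frac{g_0}d,\quad q_2=\frac{(1+\tau)g_0-g_1}{\tau d},\quad q_3=\frac{g_2-g_3}{4\tau d},\quad q_4=\frac{3g_0-g_1-g_2-g_3}{2\tau^2\theta d}.$$

These formulas and their inverses give $c\tau^2\theta d\,|q|\le|(g_0,\dots,g_3)|\le Cd\,|q|$. Thus there is a constant symmetric matrix $P$ with

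$$\sum_mp_mg_m^2=d\,q^\top Pq,\qquad c\,\varepsilon\tau^4\theta^2d\,I\preceq P\preceq Cd\,I.\tag{6}$$

Define

$$\mathcal PX=S\,\mathrm{Diag}(SX),\qquad \mathcal OX=\tfrac12(X-ZXZ),\qquad \mathcal Q=4\mathcal P-3\mathcal O.$$

The operator $\mathcal P$ projects column $j$ onto $s_j$, and $\mathcal O$ keeps the off-diagonal blocks. We have $\mathcal QJ=J$ and $\|\mathcal QX\|\le19\|X\|$.

**Lemma D.1.** *If $\|A-I\|\le3\theta$, then*

$$d\,\nabla q_i=F_i+O(\tau+\theta)\quad(i\le3),\qquad d\,\nabla q_4=\theta^{-1}\mathcal Q(A-I)+O(\tau+\theta).$$

*At $A=e^{-\theta J}$, we have $|q|\le C\theta(\tau+\theta)$.*

**Lemma D.2.** *Let $\nu=\pi-2$. The operator $\mathcal A=\mathcal H-\nu\mathcal Q$ satisfies (S2).*

### D.3 Proof for Theorem 3.2

Let $a$ be the constant of Lemma C.1. Regard $q$ as a function of $Y$, and set

$$r=a\theta/40,\qquad K=\frac\pi2I,\qquad \zeta=q+\nu\theta P^{-1}e_4.$$

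For $\|Y\|\le r$, we have $A-I=-\theta J+Y+O(\theta^2)$. Lemma D.1 gives

$$d\,\nabla q_4=-J+\theta^{-1}\mathcal QY+O(\tau+\theta).\tag{7}$$

So (S3) holds when $\tau,\theta$ are small. By (6), both (S4) and $d\ge1/a$ hold when $\varepsilon\delta^4\gamma^2d$ is large.

We now average (1) over the components. Since $Ju=0$, we have $Hu=Yu$. Since $H=-2\theta J+Y+O(\theta^3)$ and $\mathcal HJ=(\pi/2-1)J$,

$$\mathcal HH=-\nu\theta J+\mathcal HY+O(\theta^3).$$

Differentiating the identity in (6), and using $Pq=P\zeta-\nu\theta e_4$ and (7), we get

$$\sum_mp_mg_mN_{\Sigma_m}(A)=\sum_i(P\zeta)_i\,d\,\nabla\zeta_i+\nu\theta J-\nu\mathcal QY+O(\theta(\tau+\theta)).$$

The two multiples of $J$ cancel. Therefore

$$\pi\nabla\mathsf L=\mathcal G(Y)+O(\theta(\tau+\theta)).$$

An SGD step thus has the form in Lemma C.1, with $\eta=\eta_t/\pi$. This step size is admissible because $\|P\|\le Cd$. By Lemma D.1 and (6),

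$$\|\Xi\|+\zeta_0\le C\theta\Big(\tau+\theta+\frac1{\varepsilon\tau^4\theta^2d}\Big)+\pi\|E_t\|\le\xi\theta,$$

where $\xi$ can be made any prescribed positive constant by the choice of constants in the theorem.

*Part 1.* Let $v$ be a small constant multiple of $r$, and let

$$\Omega=\{Y:\|Y\|\le r,\ V(Y)\le v\}.$$

By (3) and (4), we can choose $v$ so that $Y\in\Omega$ and $\xi\theta\le v$ imply $\|Y\|,\|Y^+\|\le r/2$. Next choose $\xi$ so small that (5) gives

$$V(Y^+)-v/2\le(1-c\eta)\big(V(Y)-v/2\big)\qquad\text{for }Y\in\Omega.\tag{8}$$

So SGD never leaves $\Omega$. By (3), $\Omega$ contains all $Y$ with $\|Y\|\le c\gamma$. Finally, $\|W\|=\|Y\|\le r\le\gamma/100$ on $\Omega$.

*Part 2.* Let $Y^\circ$ minimize $\mathsf L$ on the compact set $\Omega$. Every sufficiently small noiseless gradient step from $Y^\circ$ stays in $\Omega$. Such a step would decrease $\mathsf L$ if the gradient were nonzero, so $Y^\circ$ is a fixed point. Then (8) gives $V(Y^\circ)\le v/2$. Since also $\|Y^\circ\|\le r/2$, this point is interior to $\Omega$. Hence it is a local minimum of $\mathsf L$.

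*Part 3.* We have $W^*=2\theta J+O(\theta^2)$, so $\|W^*\|_F\ge0.49\gamma\sqrt d$. If $\|W\|\le\gamma/100$, then $\|W\|_F\le0.01\gamma\sqrt d$. Hence $\|H\|_F\ge0.97\|W^*\|_F$ and $\|H\|_F\ge0.48\gamma\sqrt d$. By (2), every component has loss at least $\gamma^2d/100$. □

## E Below the Threshold

In this section, write $h=\|H\|_F^2$, $\bar g=\mathbb Eg_\Sigma$, $\hat g=(\mathbb Eg_\Sigma^2)^{1/2}$ and $K=\frac\pi2\mathbb E\Sigma$, with expectations over $\Sigma$. Note that $I\preceq K\preceq2I$. Lemma B.1 gives

$$\pi\nabla\mathsf L=\mathbb E[g_\Sigma N_\Sigma(A)]+KHuu^\top+D,\qquad \|D\|_F\le C\sqrt h,\quad\langle D,H\rangle\ge h/2,\tag{9}$$

where $D=\mathcal HH+\mathbb E\Delta_\Sigma$.

### E.1 Proof for Theorem 3.3

**A corrected direction.** Let $M(A)=\sum_ja_ja_j^\top/|a_j|=N_I(A)A^\top$. Its derivative is

$$M'(A)[X]=X\bar A^\top+\bar AX^\top-\bar A\,\mathrm{Diag}(\bar A^\top X)\bar A^\top.$$

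On symmetric matrices, this operator is within $C\gamma$ of $X\mapsto2X-\mathrm{Diag}(X)$, for both the spectral and the nuclear norm. Since $\mathrm{Diag}$ is a contraction in both norms, the operator has an inverse of norm at most $2$ in both. Let $\Gamma$ be the symmetric solution of

$$M'(A)[\Gamma]=M'(A)[H]-M(A)+M(B).$$

The right side is a second order Taylor remainder. Its spectral norm is at most $C\|H\|^2$ by Lemma B.2. The contribution of column $j$ is supported on the span of $a_j,b_j$ and has norm at most $C|h_j|^2$. So the nuclear norm of the right side is at most $Ch$.

The same two bounds hold for $\Gamma$. The squared Frobenius norm is at most the product of the spectral and nuclear norms, so $\|\Gamma\|_F\le C\gamma\sqrt h$.

Define

$$\varphi(\Sigma)=\langle N_\Sigma(A),H-\Gamma\rangle-g_\Sigma=R_\Sigma-\langle N_\Sigma(A),\Gamma\rangle.$$

By Lemma B.2 and the nuclear norm bound, $\varphi$ is holomorphic and bounded by $Ch$. The first order Taylor polynomial of $\Phi_\Sigma(A)$ at $\Sigma=I$ is $\frac12\langle I+\Sigma,M(A)\rangle$. So the first order Taylor polynomial of $\varphi$ is

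$$\tfrac12\big\langle I+\Sigma,\ M'(A)[H-\Gamma]-M(A)+M(B)\big\rangle=0.$$

It follows that $|\varphi(\Sigma)|\le C\|\Sigma-I\|^2h$.

**Testing a critical point.** Suppose the gradient in (9) vanishes. The matrix $KHuu^\top$ has rank at most one, so

$$\|KHuu^\top\|_F=\|KHuu^\top\|\le C(\hat g+\sqrt h).$$

Its inner product with $H$ is nonnegative. Taking the inner product of (9) with $H-\Gamma$ gives

$$0\ge\hat g^2+h/2-\mathbb E|g_\Sigma\varphi(\Sigma)|-C(\hat g+\sqrt h)\|\Gamma\|_F.\tag{10}$$

The third term has size at most $C\sqrt{\kappa_4h}\cdot\hat g\sqrt h$, and $\kappa_4h\le4\kappa_4\gamma^2d$. For small $c$, the last two terms together have size at most $(\hat g^2+h)/4$. Hence $h=0$.

**Two components.** A linear change of variables makes the first covariance $I$. Scaling a covariance only scales its loss, so after reweighting we may take the second to be $I+\Lambda$ with $\mathrm{Tr}\,\Lambda=0$. The weight matrices and covariances remain within some $\rho=O(c)$ of $I$. If $\Lambda=0$, the preceding argument applies with $\kappa_4=0$.

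Otherwise put $\Lambda'=\Lambda-\frac12\mathrm{Diag}(\Lambda)$. Then $\langle\Lambda',I\rangle=0$ and $\|\Lambda'\|_F\ge\|\Lambda\|_F/2$. For $X$ on the segment from $B$ to $A$, Definition 2.2 gives

$$\|N_I(X)-I\|_F\le C\rho\sqrt d,\qquad\|N_{I+\Lambda}(X)-N_I(X)-\Lambda'\|_F\le C\rho\|\Lambda\|_F.$$

Thus, along the segment, the gradients of $\Phi_I/\sqrt d$ and $(\Phi_{I+\Lambda}-\Phi_I)/\|\Lambda'\|_F$ stay within Frobenius distance $C\rho$ of a fixed orthonormal pair. The errors in linearizing these two functions between $A$ and $B$ are therefore at most $C\rho\sqrt h$.

So there is a matrix $\Gamma$ in the span of their gradients at $A$, with $\|\Gamma\|_F\le C\rho\sqrt h$, such that $\langle N_\Sigma(A),\Gamma\rangle=R_\Sigma$ for both components. With this $\Gamma$, the function $\varphi$ vanishes on both components, and (10) gives $h=0$. □

### E.2 Proof for Theorem 3.4

In this proof, $\eta$ denotes the step size divided by $\pi$, and $\kappa=\kappa_2$. A superscript $+$ denotes the value after one step.

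**Spectral norm.** Apply Lemma C.1 with

$$Y=H,\quad k=1,\quad F_1=I,\quad\mathcal A=\mathcal H,\quad\zeta=\bar g/d,\quad P=d,$$

and with $r$ a small absolute constant. We may assume $\gamma\le r$ and $\|\Sigma-I\|\le r$. Then $d\,\nabla\zeta=\mathbb EN_\Sigma=I+O(r)$, so the hypotheses hold, with $\zeta_0=0$. The error term is

$$\Xi=\mathbb E[g_\Sigma(N_\Sigma-\mathbb EN_\Sigma)]+\mathbb E\Delta_\Sigma+\pi E_t,\qquad\|\Xi\|\le C(\sqrt\kappa\,\hat g+r\|H\|+\sigma).$$

Since $\hat g\le Cd\|H\|$, (3) and (4) show that the next iterate is in the ball whenever $V$ and $\sigma$ are below a small constant. For small $r$, the term $r\|H\|\le CrV$ is absorbed in (5), and

$$V^+\le V-c\eta(V+|\bar g|)+C\eta(\sqrt\kappa\,\hat g+\sigma).\tag{11}$$

**Frobenius norm.** Lemma B.2 gives $|R_\Sigma-R_I|\le C\|\Sigma-I\|h$. By (9),

$$\langle\pi\nabla\mathsf L,H\rangle\ge\hat g^2+|Hu|^2+h/2-C(|\bar g|+\sqrt\kappa\,\hat g)h,$$

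$$\|\pi\nabla\mathsf L\|_F^2\le C(d\hat g^2+d|Hu|^2+h).$$

If $\kappa h$ and $\eta d$ are below a small constant, these imply

$$\|H-\eta\pi\nabla\mathsf L\|_F^2\le h-\eta(\hat g^2+h/2)+C\eta|\bar g|h.\tag{12}$$

We add the noise using $\|X+X'\|_F^2\le(1+\eta/4)\|X\|_F^2+(1+4/\eta)\|X'\|_F^2$, and obtain

$$h^+\le h-\eta(\hat g^2+h/4)+C\eta|\bar g|h+C\eta\sigma^2.\tag{13}$$

**An invariant region.** Let $\widetilde V=V+\kappa h/b$, where $0<b<v$ are small constants. Suppose $\widetilde V\le v$ and $\sigma\le b$. Combine (11) and (13), using $\kappa h/b\le v$ and $C\sqrt\kappa\,\hat g\le\kappa\hat g^2/b+C^2b$. For all sufficiently small $v$, this gives

$$\widetilde V^+\le\widetilde V-c_1\eta(\widetilde V+|\bar g|)+C_1\eta b,\tag{14}$$

where $c_1,C_1$ do not depend on $v,b$. If $C_1b\le c_1v$, the condition $\widetilde V\le v$ is preserved. It holds initially because $\widetilde V_0\le C\gamma+4\kappa\gamma^2d/b$, and the constant in the theorem is chosen after $v,b$.

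**Contraction.** The noise is centered, so (12) gives

$$\mathbb E[h^+\mid\text{past}]\le h\exp(-\eta/2+C_2\eta|\bar g|)+C\eta^2\sigma^2.$$

Put $\lambda=C_2/c_1$, and choose $v,b$ so that also $\lambda v\le1/2$ and $\lambda C_1b\le1/4$. The bound (14) holds for every realization of the noise. Therefore

$$\mathbb E\big[e^{\lambda\widetilde V^+}h^+\mid\text{past}\big]\le e^{-\eta/4}e^{\lambda\widetilde V}h+C\eta^2\sigma^2.$$

Iterate this inequality and use $1\le e^{\lambda\widetilde V}\le2$. Restoring the factor $\pi$ in the step size proves the theorem, since $4\pi<13$. □

## F Proofs for Section B

### F.1 Proof for Lemma B.1

First take $\Sigma=I$. By Lemma 2.3, column $j$ of $\pi\nabla\mathsf L_I-g_I\bar A-\frac\pi2Huu^\top$ is $\sum_i[\psi_j(a_i)-\psi_j(b_i)]$, where

$$\psi_j(v)=\arcsin\langle\bar v,\bar a_j\rangle\,v+|v|\Big(\sqrt{1-\langle\bar v,\bar a_j\rangle^2}-1\Big)\bar a_j.$$

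These functions are Lipschitz. Keep $A$ fixed and integrate along $X=B+sH$, $0\le s\le1$. Denote the columns of $X$ by $x_i$, and put

$$\alpha=\bar X^\top\bar A,\qquad\beta_{ij}=\frac{\langle h_i,\bar a_j-\alpha_{ij}\bar x_i\rangle}{\sqrt{1-\alpha_{ij}^2}},\qquad y_j=\sum_i\Big(\sqrt{1-\alpha_{ij}^2}-1\Big)\langle\bar x_i,h_i\rangle.$$

Set $\beta_{jj}=0$ if $\alpha_{jj}=1$. For $s<1$, this case occurs only when $x_j$ is parallel to $a_j$ on the whole segment. For $s<1$, the derivative in $s$ of the matrix with columns $\sum_i\psi_j(x_i)$ is

$$H\arcsin[\alpha]+\bar X\beta-\bar A\,\mathrm{Diag}(\alpha^\top\beta)+\bar A\,\mathrm{Diag}(y),\tag{15}$$

where $\arcsin$ acts entrywise.

Write $\simeq$ for equality up to an error of at most $C\rho\|H\|$ in spectral norm and $C\rho\|H\|_F$ in Frobenius norm. The matrices $\bar X,\bar A,\alpha$ are all $I+O(\rho)$. In particular, the off-diagonal squares $\alpha_{ij}^2$ have row and column sums $O(\rho^2)$. We use Schur's test: the spectral norm is at most the largest absolute row or column sum.

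**1.** The angle between $x_j$ and $a_j$ is $O(\rho)$, so $\arcsin\alpha_{jj}=\pi/2+O(\rho)$. For $i\ne j$, we have $\arcsin\alpha_{ij}=\alpha_{ij}+O(\alpha_{ij}^2)$. Thus $\arcsin[\alpha]=\frac\pi2I+O(\rho)$, and $H\arcsin[\alpha]\simeq\frac\pi2H$.

**2.** The numerators of $\beta$ form the matrix $H^\top\bar A-\mathrm{Diag}(H^\top\bar X)\alpha$. Its off-diagonal part is $\simeq H^\top-\mathrm{Diag}(H)$. The denominators multiply these entries by $1+O(\alpha_{ij}^2)$. This changes the Frobenius norm by $O(\rho^2\|H\|_F)$ and, by Schur's test, the spectral norm by $O(\rho^2\|H\|)$. Also $|\beta_{jj}|\le|h_j|$. So in either norm, $\beta$ is at most a constant times as large as $H$, and

$$\bar X\beta-\bar A\,\mathrm{Diag}(\alpha^\top\beta)\simeq\beta-\mathrm{Diag}(\beta)\simeq H^\top-\mathrm{Diag}(H).$$

**3.** The term $i=j$ in $y_j$ is $(-1+O(\rho))\langle\bar x_j,h_j\rangle$. The other terms apply a matrix with absolute row and column sums $O(\rho^2)$ to the vector $(\langle\bar x_i,h_i\rangle)_i$. That matrix has norm $O(\rho^2)$ on both $\ell_\infty$ and $\ell_2$. Hence $\bar A\,\mathrm{Diag}(y)\simeq-\mathrm{Diag}(H)$.

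So (15) is $\simeq\mathcal HH$. Integrating in $s$ proves (1) for $\Sigma=I$.

For general $\Sigma$, apply this result to $\Sigma^{1/2}A$ and $\Sigma^{1/2}B$, and multiply the gradient on the left by $\Sigma^{1/2}$. The first two terms become those of (1), and $\Sigma^{1/2}\mathcal H(\Sigma^{1/2}H)\simeq\mathcal HH$.

The first bound in (2) follows from $\pi/2-1>1/2$. For the second, the function $\pi\mathsf L_\Sigma-\frac12g_\Sigma^2-\frac\pi4|\Sigma^{1/2}Hu|^2$ vanishes at $A=B$ and has gradient $\mathcal HH+\Delta_\Sigma$. Integrating the first bound from $B$ to $A$ shows that this function is at least $\|H\|_F^2/4$. Now use $4\pi<13$. □

### F.2 Proof for Lemma B.2

On the stated domain, $\|A^\top\Sigma A-I\|\le1.1^3-1<1/2$. So the diagonal inverse square root in Definition 2.2 is holomorphic and bounded, which proves the first claim.

Let $\ell(v)=(v^\top\Sigma v)^{1/2}$. Taylor's formula gives

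$$R_\Sigma=\sum_j\int_0^1(1-s)\,h_j^\top\nabla^2\ell(a_j-sh_j)\,h_j\,ds.$$

The Hessian $\nabla^2\ell(v)=\Sigma/\ell(v)-\Sigma vv^\top\Sigma/\ell(v)^3$ is holomorphic in $\Sigma$ and has bounded norm on these segments. This proves the second claim. □

## G Proofs for Section C

We prove Lemma C.1 in four steps. Constants in the first three steps do not depend on $a$, provided $a$ is small.

**1. The slow subspace.** Let $\Pi$ be the orthogonal projection onto

$$\mathcal V=\{X:Xu=0,\ \langle F_i,X\rangle=0\text{ for all }i\}.$$

The complement of $\mathcal V$ is the orthogonal sum of $\{y\bar u^\top:y\in\mathbb R^d\}$ and the span of the matrices $F_i'=F_i(I-\bar u\bar u^\top)$. The Gram matrix of the $F_i'$ is $dI+O(1)$, and $\langle F_i',X\rangle=\langle F_i,X\rangle-\langle F_i\bar u,X\bar u\rangle$. Hence

$$X-\Pi X=X\bar u\bar u^\top+\sum_i\chi_iF_i',\qquad|\chi_i|\le\frac Cd\Big(|X\bar u|+\max_l|\langle F_l,X\rangle|\Big).\tag{16}$$

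In particular, $\|\Pi X\|\le C\|X\|$. If $X$ is orthogonal to every $F_i$, then $\|X-\Pi X\|_F\le C\|X\|$.

**2. Decay in spectral norm.** Let $X\in\mathcal V$ and $X_t=e^{-t\mathcal A}X$. Apply Newton interpolation to $\lambda\mapsto e^{-t\lambda}$ at the eigenvalues in (S2). Its divided differences of order $l$ have absolute value at most $t^le^{-t/5}$. Each factor $\mathcal A-\lambda$ increases the spectral norm by a factor of at most $60$. Therefore

$$\|X_t\|\le C(1+t)^5e^{-t/5}\|X\|.$$

The matrix $X_t$ stays orthogonal to every $F_i$, and

$$\frac{\mathrm d}{\mathrm dt}\Pi X_t=-\Pi\mathcal A\,\Pi X_t-\Pi\mathcal A(X_t-\Pi X_t).$$

The eigenvalues of $\mathcal A$ have absolute value at most $30$. So by Step 1, the last term has Frobenius norm at most $C\|X_t\|$. On $\mathcal V$, the operator $\Pi\mathcal A$ is self-adjoint with eigenvalues at least $1/5$. Duhamel's formula gives

$$\|e^{-t\Pi\mathcal A}X-\Pi X_t\|_F\le C(1+t)^6e^{-t/5}\|X\|.$$

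Consequently,

$$\|X\|_\diamond=\sup_{t\ge0}e^{t/10}\|e^{-t\Pi\mathcal A}X\|$$

is a norm on $\mathcal V$ with $\|X\|\le\|X\|_\diamond\le C\|X\|$. The operator $e^{-\eta\Pi\mathcal A}$ contracts it by $e^{-\eta/10}$, and differs from $I-\eta\Pi\mathcal A$ by $O(\eta^2)$ in the induced norm. Since $\eta\le a/2$,

$$\|X-\eta\Pi\mathcal AX\|_\diamond\le(1-\eta/20)\|X\|_\diamond.\tag{17}$$

**3. Joint update rules.** Let $|\cdot|_P$ be the $\ell_1$ norm in a fixed orthonormal eigenbasis of $P$. It is within a factor $2$ of the Euclidean norm. Define

$$V_1=\|\Pi Y\|_\diamond,\quad V_2=|\zeta|_P,\quad V_3=|Y\bar u|,\quad m=|P\zeta|_P,\quad b=\|\Xi\|+\zeta_0.$$

By (S3), $\zeta_i(Y)-\zeta_i(0)=\langle F_i,Y\rangle/d+O(a\|Y\|)$. Together with (16), this gives

$$\|Y-\Pi Y\|\le C(aV_1+V_2+V_3+\zeta_0),\tag{18}$$

and shows that (3) holds with $V_1+V_2+V_3$ in place of $V$. The bound (4) then follows from $\eta\|P\|\le1$ and $\eta d\le1/2$.

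The projection $\Pi$ annihilates each $F_i$ and the matrix $KYuu^\top$. By (S3), (17) and (18),

$$V_1^+\le(1-\eta/20)V_1+C\eta(aV_1+V_2+V_3+am+b).$$

Next, $\zeta_i(Y^+)-\zeta_i(Y)=-\frac\eta d\langle\widetilde F_i,\mathcal G(Y)+\Xi\rangle$, where $\widetilde F_i=F_i+O(a)$ is the average of $d\,\nabla\zeta_i$ along the step. We have

$$\frac1d\langle\widetilde F_i,d\,\nabla\zeta_l\rangle=\mathbb 1_{i=l}+O(a),\qquad\frac1d\langle\widetilde F_i,KYuu^\top\rangle=\langle\widetilde F_i\bar u,KY\bar u\rangle=O(V_3).$$

Also $|(I-\eta P)\zeta|_P=V_2-\eta m$. Therefore

$$V_2^+\le V_2-\eta m+C\eta(V_1+V_2+V_3+am+b).$$

Finally, $\|I-\eta dK\|\le1-\eta d$, so

$$V_3^+\le(1-\eta d)V_3+C\eta(V_1+V_2+V_3+m+b).$$

**4. The Lyapunov function.** Let $V=V_1+\omega V_2+\omega^2V_3$, with $0<\omega<1$. By (S4), $V_2\le am$. The three update rules give

$$V^+-V\le-\eta\Big[\Big(\frac1{20}-C(a+\omega)\Big)V_1+\big(\omega-C(a+\omega^2)\big)m+(\omega^2d-C)V_3\Big]+C\eta b.$$

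Choose $\omega$ to be a small absolute constant, and then $a$ to be a sufficiently small multiple of $\omega^2$. Since $d\ge1/a$, all three coefficients in the bracket are bounded below by positive constants. As $V_2\le m$, this proves (5). The bounds (3) hold because $\omega$ is an absolute constant. □

## H Proofs for Section D

### H.1 Proof for Lemma D.1

Write $N_m=N_{\Sigma_m}(A)$. By Lemma B.2, it is a bounded holomorphic function of $(A,\tau)$ on a neighborhood of $(I,0)$ of absolute size. Since $\mathrm{Diag}(\Sigma_m)=T_m^2$,

$$N_{\Sigma_m}(I)=T_m(I+r_mS).\tag{19}$$

**The first three constraints.** All the $N_m$ agree at $\tau=0$. So the matrices

$$d\,\nabla q_1=N_0,\qquad d\,\nabla q_2=N_0+\frac{N_0-N_1}\tau,\qquad d\,\nabla q_3=\frac{N_2-N_3}{4\tau}$$

are also bounded and holomorphic. By (19), their values at $(I,0)$ are $I,Z,S$. This proves the first three estimates.

**The fourth constraint.** Let $\Psi=3N_0-N_1-N_2-N_3$. The coefficients $(3,-1,-1,-1)$ annihilate each of the four sequences

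$$1,\qquad t_m,\qquad r_m,\qquad r_mt_m.\tag{20}$$

So by (19), $\Psi=0$ at $A=I$ for every $\tau$. Moreover, $\Sigma_1+\Sigma_2+\Sigma_3=3I+O(\tau^2)$, so $\Psi$ and $\partial_\tau\Psi$ vanish at $\tau=0$ for every $A$. Thus $\Psi/\tau^2$ is bounded, holomorphic, and zero at $A=I$. If $\mathcal T$ is its derivative in $A$ at $(I,0)$, then

$$\Psi/\tau^2=\mathcal T(A-I)+O\big(\tau\|A-I\|+\|A-I\|^2\big).\tag{21}$$

We compute $\mathcal T$ one column at a time. Let $I_j$ project onto the half of the coordinates that contains $j$. The Hessian of $v\mapsto(v^\top\Sigma_mv)^{1/2}$ at $e_j$ is

$$\chi_1(I_j-e_je_j^\top)+\chi_2(S-e_js_j^\top-s_je_j^\top)+\chi_3(I-I_j-r_m^2s_js_j^\top),$$

where $(\chi_1,\chi_2,\chi_3)$ equals $(1,r_mt_m,t_m^2)$ for $j\le n$ and $(t_m,r_m,t_m^{-1})$ for $j>n$.

The first two terms cancel in $\Psi$, by (20). For both $l=2$ and $l=-1$,

$$\sum_{m=1}^3t_m^l=3+6\tau^2+O(\tau^3),\qquad\sum_{m=1}^3t_m^lr_m^2=8\tau^2+O(\tau^3).$$

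So $\mathcal T$ acts on column $j$ by $8s_js_j^\top-6(I-I_j)$. That is, $\mathcal T=2\mathcal Q$. Since $d\,\nabla q_4=\Psi/(2\tau^2\theta)$, the fourth estimate follows from (21).

**The value at $e^{-\theta J}$.** All $q_i$ vanish at $B=e^{\theta J}$. Integrate their gradients along the segment from $B$ to $e^{-\theta J}$, whose displacement is $-2\theta J+O(\theta^3)$.

For $i\le3$, the leading term vanishes because $\langle F_i,J\rangle=0$. For $i=4$, the gradient at parameter $s\in[0,1]$ satisfies $d\,\nabla q_4=(1-2s)J+O(\tau+\theta)$, and the leading term integrates to zero. In each case the remaining error is $O(\theta(\tau+\theta))$. □

### H.2 Proof for Lemma D.2

The operator $\mathcal A$ is self-adjoint, and $\|\mathcal AX\|\le(\pi/2+3+19\nu)\|X\|\le30\|X\|$. It preserves the block diagonal matrices and their orthogonal complement.

On block diagonal matrices, $\mathcal Q=0$. The eigenvalues there are $\pi/2\pm1$, and $I,Z$ are eigenvectors.

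On the complement,

$$\mathcal AX=(\pi/2+3\nu)X+X^\top-4\nu\mathcal PX.$$

The map $y\mapsto S_y=S\,\mathrm{Diag}(y)$ is an isometry from $\mathbb R^d$ onto the range of $\mathcal P$. Let $z=Zu$. Then $S_u=S$ is symmetric and $S_z=J$ is antisymmetric, so both are eigenvectors of $\mathcal A$.

All entries of $U$ have the same magnitude, so $S_{ij}^2=(1-z_iz_j)/d$. Hence

$$\langle S_{y'},S_y^\top\rangle=\frac{\langle u,y\rangle\langle u,y'\rangle-\langle z,y\rangle\langle z,y'\rangle}d.$$

If $y\perp u,z$, this shows that $\mathcal P(S_y^\top)=0$. As $y$ ranges over an orthonormal basis of $\{u,z\}^\perp$, the pairs $(S_y,S_y^\top)$ therefore span mutually orthogonal invariant planes. On each plane, $\mathcal A$ has the matrix

$$\begin{pmatrix}2-\pi/2&1\\1&7\pi/2-6\end{pmatrix}.$$

After subtracting $I/5$, the diagonal entries exceed $0.22$ and $4.79$, whose product exceeds $1$. So both eigenvalues are larger than $1/5$.

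The remaining subspace is orthogonal to $S$, $J$ and all these planes. It is closed under transposition, and $\mathcal P$ vanishes on it. The eigenvalues there are $7\pi/2-6\pm1$.

Thus on the orthogonal complement of $I,Z,S,J$ there are at most six distinct eigenvalues, all at least $1/5$. □
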